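# An Infinite-Order Transition for Broadcasting on Partially Observed Bounded-Degree Recursive Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the broadcasting problem on a random recursive tree, the color of the root is passed along the edges, flipping with probability $q$, and has to be estimated without the vertex labels. Althaus, Hartung and Steiner showed that the majority estimator is no better than a guess once $q$ reaches an explicit value $f(\alpha)$. We determine how much of the tree can be revealed before this impossibility ends, for the bounded-degree members ($\alpha<0$) of their two tree families and for $0<q\le\frac12$. All colors are observed, and each edge is observed independently with probability $p$. Up to and including the percolation threshold $p_c$, no estimator is asymptotically better than the best function of the color count, and for $q\ge f(\alpha)$ every estimator fails. Above $p_c$ one can beat guessing, but for $q>f(\alpha)$ the optimal advantage is only $\exp(-\Theta((p-p_c)^{-1/2}))$ as $p\downarrow p_c$. The same threshold and order hold for finding the root.

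## 1 Introduction

Counting colors is the simplest way to estimate the original message in a growing network, since it needs no knowledge of who informed whom. On random recursive trees it fails at a fairly small noise level, while an observer who knows the tree can still locate an old vertex and report its color. In this article we study the situation in between, where only a random fraction of the transmissions is recorded.

We use the two tree families of Althaus, Hartung and Steiner [3]. A new vertex attaches to $v$ with probability proportional to $\alpha\deg^+(v)+1$ in a *very simple increasing tree*, and to $\alpha\deg(v)+1$ in a *shape exchangeable tree*. Here $\deg^+$ is the number of children. We consider the range $\alpha=-1/d$, in which both models can be described as follows.

**Definition 1.1 (Bounded-degree recursive tree).** Put $b=d\ge2$ for very simple increasing trees and $b=d-1\ge2$ for shape exchangeable trees. Let $\mathbb T$ be the infinite ordered tree whose root has $d$ children and whose other vertices have $b$ children each. The tree $T_1$ consists of the root. A *slot* of $T_n$ is a vertex of $\mathbb T\setminus T_n$ with its parent in $T_n$. We obtain $T_{n+1}$ by filling one of the $S_n=d+(b-1)(n-1)$ slots uniformly at random.

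**Definition 1.2 (Broadcasting process).** The root has a uniform color $B_1\in\{-1,1\}$, where $1$ is red and $-1$ is blue. The color $B_n$ of the $n$-th vertex differs from that of its parent with probability $q$, independently of everything else.

**Definition 1.3 (Observed forest).** Each edge of $\mathbb T$ is independently *open* with probability $p$ and *closed* otherwise. The *observed forest* $F_N$ consists of all vertices of $T_N$, their colors, and the open edges of $T_N$. It is given up to isomorphism, without labels, roots or ordering.

Let $R^*(N,q,p)$ be the smallest error probability of an estimator of $B_1$ based on $F_N$. We write $\mathrm{TV}$ for the total variation distance between the laws of two random variables, and use superscripts $\pm$ for conditioning on $B_1=\pm1$. Then
$$1-2R^*(N,q,p)=\mathrm{TV}(F_N^+,F_N^-).$$
By [3, Theorem 2.1], the majority estimator has limiting error $\frac12$ when $q\ge f(\alpha)$. In our notation, both families have
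$$f(\alpha)=\frac{b-1}{4b}.$$
The majority estimator uses no edges. We ask up to which $p$ its failure extends to all estimators, and how much can be gained beyond that point.

**Related results.** The problem was introduced by Addario-Berry, Devroye, Lugosi and Velona [1] for uniform and preferential attachment. They analyzed the majority and also the color of the centroid, which requires the whole tree. The $O(\sqrt q)$ error bound of [3] for the majority was improved to $O(q)$ by Kardas, Shneer and Wachtel [12]. Desmarais, Holmgren and Wagner [10] proved limit laws for counts of colors and of colored fringe subtrees. They also showed that the percolation cluster of the root in a $d$-ary increasing tree stays bounded for $p\le1/d$ and can grow polynomially for $p>1/d$.

Root finding in fully observed trees is studied in [13, 9, 2]. The recent papers [11, 6] treat uniform attachment with added random edges, the second using percolation as a tool. In uniform attachment, the root cluster remains the largest with positive probability for every $p>0$ [14]. A threshold at the percolation point occurs in [5] for finding the source of a single cascade on a known graph. In our problem the root cluster is instead one of order $N$ unlabeled components. We know of no earlier bounds on the optimal error for these trees with missing edges.

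A singularity of the form $\exp(-\Theta(\varepsilon^{-1/2}))$ is known for the giant component of uniformly grown random graphs [8]. Here the percolation probability grows linearly above $p_c$, and the singularity belongs to the estimation problem.

**Outline of the article.** Section 2 contains the results and two representations of the process. The three theorems are proved in Sections 3, 4 and 5.

## 2 Results and preliminaries

### 2.1 Main results

All results concern the trees of Definition 1.1. We put $p_c=1/b$.

**Theorem 2.1.** *Let $0<q\le\frac12$. For $0\le p\le p_c$, the limit of $R^*(N,q,p)$ as $N\to\infty$ exists and does not depend on $p$. If $q\ge f(\alpha)$, it equals $\frac12$.*

**Theorem 2.2.** *There is $C>0$, depending only on the tree model, such that for all $0<q\le\frac12$ and $p_c<p\le1$,*
$$\liminf_{N\to\infty}\Big(\tfrac12-R^*(N,q,p)\Big)\ge\exp\Big(-\frac{C}{\sqrt{p-p_c}}\Big).$$

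**Theorem 2.3.** *Let $f(\alpha)<q\le\frac12$. There is $c>0$, depending only on the tree model and $q$, such that for all $p_c<p\le1$,*
$$\limsup_{N\to\infty}\Big(\tfrac12-R^*(N,q,p)\Big)\le\exp\Big(-\frac{c}{\sqrt{p-p_c}}\Big).$$

**Corollary 2.4.** *Let $P^*(N,p)$ be the largest probability with which the root can be identified from the uncolored forest with uniformly permuted labels. For $p\le p_c$ we have $P^*(N,p)\to0$. As $p\downarrow p_c$, both $\liminf_N P^*(N,p)$ and $\limsup_N P^*(N,p)$ are $\exp(-\Theta((p-p_c)^{-1/2}))$.*

*Proof.* If a vertex $\hat v$ is chosen without looking at the colors and $q\le\frac12$, then
$$\mathbb E[B_1B_{\hat v}]=\mathbb E\big[(1-2q)^{\operatorname{depth}(\hat v)}\big]\ge\mathbb P(\hat v\text{ is the root}).\tag{1}$$
The upper bounds therefore follow from Theorems 2.1 and 2.3 with $q=\frac12$. The lower bound is proved in Section 4. ∎

### 2.2 Discussion of the results

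For $f(\alpha)\le q\le\frac12$, Theorems 2.1 and 2.2 show that the impossibility theorem of [3] extends to every estimator exactly when $p\le p_c$. For instance, on a random binary search tree ($b=d=2$) with $\frac18\le q\le\frac12$, all colors and a random half of the edges carry asymptotically no information on the root color.

Just above $p_c$, the root lies in an unbounded component with probability of order $p-p_c$. One might expect an advantage polynomial in $p-p_c$, but Theorem 2.3 shows that it is smaller than every power.

The following heuristic explains the exponent. Put $\varepsilon=bp-1$. An infinite cluster typically has a bounded number of infinite lines of descent in its first $1/\varepsilon$ generations, and it has $K$ of them with probability $e^{-\Theta(K)}$. A cluster born $u$ time units later can imitate it by growing slightly faster along these lines, at a cost $e^{-\Theta(K\varepsilon u^2)}$. There are $e^{\Theta(u)}$ such clusters, so the number of imitators is about $\exp(\Theta(1/(K\varepsilon))-\Theta(K))$. The root cluster therefore stands out only when $K$ reaches order $\varepsilon^{-1/2}$.

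We do not identify the constant in the exponent, and Theorem 2.3 excludes the endpoint $q=f(\alpha)$. For $q<f(\alpha)$, Theorem 2.1 says that some function of the color count is asymptotically optimal. We do not claim that this function is the majority.

From now on $0<q\le\frac12$. The letters $c,C$ denote positive constants that depend only on the tree model and $q$, and may change from line to line.

### 2.3 Slot colors as an inhomogeneous random walk

Let $\mathcal F_n$ be generated by $T_1,\dots,T_n$, their colors and the states of their edges. Give each slot the color of its parent. Let $X_n$ be the number of red slots minus the number of blue slots, and let $\Delta_n=B_1+\dots+B_n$. For a red root, $X_n/d$ is the combined process $\Delta_1(n)+\alpha\Delta_2(n)$ of [3].

Put $\theta=1-2q$. If $\sigma_n$ is the color of the next slot to be filled, then
$$X_{n+1}-X_n=bB_{n+1}-\sigma_n,\qquad \mathbb E[\sigma_n\mid\mathcal F_n]=\frac{X_n}{S_n},\qquad\mathbb E[B_{n+1}\mid\mathcal F_n]=\frac{\theta X_n}{S_n}.$$
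Thus $X$ is a Markov chain, which can be started at time $n$ from any state in $\{-S_n,-S_n+2,\dots,S_n\}$. Set
$$\rho=\frac{b\theta-1}{b-1}<1,\qquad a_n=\prod_{k<n}\Big(1+\frac{b\theta-1}{S_k}\Big)\asymp n^\rho .$$
Note that $q\ge f(\alpha)$ is equivalent to $\rho\le\frac12$. As in [12], both $X_n/a_n$ and $\theta X_n-(b\theta-1)\Delta_n$ are martingales. Their increments are bounded by $C/a_n$ and $C$, respectively. Azuma's inequality gives, for either root color,
$$\mathbb P(|X_n|>S_n/4)\le Ce^{-n^c},\qquad\text{and}\qquad\mathbb E e^{cX_n^2/n}\le2\ \text{ if }q>f(\alpha).\tag{2}$$
The sequence $\kappa_n=\mathrm{TV}(X_n^+,X_n^-)$ is nonincreasing. Let $\kappa$ be its limit.

**Lemma 2.5.**

(i) *If $q\ge f(\alpha)$, then $\kappa=0$. If $q>f(\alpha)$, then $\kappa_n\le Cn^{\rho-1/2}$.*

(ii) *For each $A>0$ there is $\gamma(A)>0$ such that the following holds for large $n$. Two copies of $X$, started at time $n$ from states with $|x|\le S_n/4$ and $|x-x'|\le A\sqrt n$, can be coupled to meet with probability at least $\gamma(A)$.*

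*Proof.* While $X_k>X'_k$, couple the new vertex colors so that $B_{k+1}\ge B'_{k+1}$. This is possible because $\theta\ge0$. Then draw $\sigma_k$ and $\sigma'_k$ independently from their respective conditional laws. The integer $(X_k-X_k')/2$ decreases by at most one in each step, so the copies cannot cross without meeting. After meeting they move together.

Hence $M_k=|X_k-X'_k|/a_k$ is a nonnegative martingale with increments bounded by $C/a_k$. If the copies have not met and one of them lies in $[-S_k/2,S_k/2]$, the next increment has conditional variance at least $c/a_k^2$.

Consider a time interval on which $\mu>0$ satisfies $\mu\le Ca_k$. On bounded sets we have $e^{-y}\ge1-y+cy^2$, so $\exp(-\mu M_k-c\mu^2\langle M\rangle_k)$ is a submartingale. Therefore
$$\mathbb E\exp\big(-c\mu^2\langle M\rangle_{\rm end}\big)\ge\exp(-\mu M_{\rm start}).\tag{3}$$

For (i), use the interval $[1,n]$ and $\mu^{-2}=\sum_{\sqrt n\le k<n}a_k^{-2}$. This sum has order $n^{1-2\rho}$ if $\rho<\frac12$, and order $\log n$ if $\rho=\frac12$. Suppose the copies have not met by time $n$ and $|X_k|\le S_k/2$ for all $k\ge\sqrt n$. Then $\mu^2\langle M\rangle_n\ge c$, and by (3) this has probability at most $C\mu$. Together with (2), this gives $\kappa_n\le C\mu$.

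For (ii), run $\lfloor cn\rfloor$ steps, with $c$ so small that $|X_k|\le S_k/2$ throughout. Take $\mu=ta_n/\sqrt n$, where $n\ge t^2$. By (3), the copies meet with probability at least $e^{-tA}-e^{-ct^2}$, which is positive for large $t$. ∎

### 2.4 Clusters as branching processes

We use the standard continuous-time embedding [4]. Each non-root vertex $v\in\mathbb T$ is born a time $E_v$ after its parent, where the $E_v$ are independent standard exponential variables. The order of births generates $(T_n)$.

Start from $k\ge b$ slots and let $S(t)$ be the number of slots at time $t$. Then $(S(t)-k)/(b-1)$ is negative binomial with parameters $k/(b-1)$ and $e^{-(b-1)t}$. In particular,
$$\mathbb ES(t)=ke^{(b-1)t},\qquad\mathbb E\frac1{S(t)}\le\mathbb E\frac1{S(t)-b+1}=\frac{e^{-(b-1)t}}{k-b+1}.\tag{4}$$

A *cluster* is an open component of $\mathbb T$. A slot is called open or closed according to the edge above it. The open subtree below a non-root vertex is a Galton–Watson tree with offspring law $\mathrm{Bin}(b,p)$. It is almost surely finite for $p\le p_c$. For small $\varepsilon=bp-1>0$, it is infinite with probability $\zeta\asymp\varepsilon$.

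Its vertices with infinitely many descendants form its *backbone*. Given survival, the backbone is a Galton–Watson tree with between $1$ and $b$ children per vertex and mean $1+\varepsilon$ [4]. Its generation sizes $V_\ell$ are nondecreasing and satisfy
$$\mathbb P(V_\ell\ge2)\ge c\min(1,\varepsilon\ell),\qquad\mathbb P(V_\ell>x)\le3e^{-cx}\quad\text{for }\ell\le4/\varepsilon.\tag{5}$$
The first bound holds for all $\ell$, because $\mathbb P(V_1\ge2)\ge\varepsilon/b$. The second follows by iterating the inequality $\mathbb Ee^{hV_1}\le e^{h(1+C\varepsilon)}$, valid for $0\le h\le1$.

We also use the elementary estimate
$$\mathrm{TV}\big(\mathrm{Bin}(k,\psi),\,\mathrm{Bin}(k,\psi)+1\big)\le C\big((k+1)\psi(1-\psi)\big)^{-1/2}.\tag{6}$$

## 3 Proving Theorem 2.1

We identify a forest with the vector that counts its components of each isomorphism type. The first lemma says that a fixed change of this vector cannot be detected.

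**Lemma 3.1.** *Let $0<p<1$. Suppose that $(F_N^+)_N$ and $(F_N^-)_N$ can be coupled so that $F_N^--F_N^+$ is eventually constant with probability at least $1-\eta$. Then $\limsup_N\mathrm{TV}(F_N^+,F_N^-)\le\eta$.*

**Lemma 3.2.** *We have $\liminf_N\mathrm{TV}(\Delta_N^+,\Delta_N^-)\ge\kappa$.*

*Proof of Theorem 2.1.* Let $0<p\le p_c$ and fix $n$. Couple the two processes up to time $n$ so that $X_n^+=X_n^-$ with probability $1-\kappa_n$. On this event, match their slots by color. At and below matched slots, use the same edge states, flips and order of births.

The two forests then differ only in the clusters that meet $T_n$. These are almost surely finite, so they eventually stop growing. Applying Lemma 3.1 and letting $n\to\infty$ gives $\limsup_N\mathrm{TV}(F_N^+,F_N^-)\le\kappa$.

Since $\Delta_N$ is a function of $F_N$, Lemma 3.2 shows that $\mathrm{TV}(F_N^+,F_N^-)$ and $\mathrm{TV}(\Delta_N^+,\Delta_N^-)$ both tend to $\kappa$. The latter covers $p=0$. Finally, $\kappa=0$ for $q\ge f(\alpha)$ by Lemma 2.5. ∎

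### 3.1 Proving Lemma 3.1

Write $F_N=F_N^+$, and let $z$ be the difference of two possible forests with equally many vertices. We show that for every event $\mathcal A$,
$$\sup_{0\le h\le1}\big|\mathbb E\big[\mathbf 1_{\mathcal A}\,(h(F_N+z)-h(F_N))\big]\big|\longrightarrow0.\tag{7}$$
The lemma follows by summing over the countably many disjoint events that $F_N^--F_N^+$ eventually equals $z$.

The vectors satisfying (7) form a group. It therefore suffices to take $z=[\mathsf t]-k[\bullet]$, where $\mathsf t$ is a colored tree with $k$ vertices and degrees at most $b+1$, and $\bullet$ is a red singleton. We may replace $\mathbf 1_{\mathcal A}$ by $\mathbb P(\mathcal A\mid\mathcal F_\infty)$ and approximate this in $L^1$ by $\mathbb P(\mathcal A\mid\mathcal F_n)$. So it suffices to prove $\mathrm{TV}(F_N+z,F_N)\to0$ conditionally on $\mathcal F_n$, for fixed $n$.

Root $\mathsf t$ at a vertex of degree at most one. Consider the vertices outside $T_n$ whose entire subtree in $T_N$ is a copy of the uncolored tree $\mathsf t$. These copies are disjoint, and their number tends to infinity almost surely. Indeed, each slot present at an integer time $t$ carries such a copy throughout $[t+1,t+2]$, independently and with a fixed positive probability. The claim then follows from (4) and the Borel–Cantelli lemma.

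Condition also on $T_N$ and on all colors and edge states, except those in the copies and on the edges above them. The copies are now independent. For some $\psi>0$ depending only on $k,p,q$, each copy has probability at least $\psi$ of forming a component $\mathsf t$. It also has probability at least $\psi$ of forming $k$ red singletons.

We can thus generate each copy by first deciding, with probability $2\psi$, that a fair coin chooses between these two outcomes. Given everything except the fair coins, $F_N$ is a fixed vector plus $\mathrm{Bin}(I,\frac12)\,z$. Here $I\to\infty$ in probability, and (6) completes the proof. ∎

### 3.2 Proving Lemma 3.2

We may assume $q<f(\alpha)$, so that $\theta>0$. By the Markov property, $\mathbb E[B_1\mid X_n]$ is a reverse martingale. Its $L^1$ norm is $\kappa_n$. Let $H=1$ if its upper limit is positive, and $H=-1$ otherwise. Then $H$ is a tail function of the path of $X$, and $\mathbb E[B_1H]=\kappa$.

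Let $h_n(x)$ be the probability of $H=1$ for the chain started from $x$ at time $n$. Then $h_n(X_n)\to\mathbf 1_{\{H=1\}}$ almost surely. Fix $A$ and put $\gamma=\gamma(2A)$. For large $n$, Lemma 2.5(ii) gives
$$|h_n(x)-h_n(x')|\le1-\gamma\quad\text{whenever }|x|\le S_n/4\text{ and }|x-x'|\le2A\sqrt n .$$

Put $\hat X_n=(b\theta-1)\Delta_n/\theta$. The second martingale of Section 2.3 shows that $\mathbb E(X_n-\hat X_n)^2\le Cn$. Define $\hat H_n=1$ if some state $x$ with $|x-\hat X_n|\le A\sqrt n$ has $h_n(x)>1-\gamma/2$, and $\hat H_n=-1$ otherwise. This is a function of $\Delta_n$. It equals $H$ whenever
$$|X_n-\hat X_n|\le A\sqrt n,\qquad|X_n|\le S_n/4,\qquad|h_n(X_n)-\mathbf 1_{\{H=1\}}|<\gamma/2 .$$
Hence $\liminf_n\mathbb E[B_1\hat H_n]\ge\kappa-C/A^2$. Letting $A\to\infty$ proves the lemma. ∎

## 4 Proving Theorem 2.2

By (1), it suffices to find the root with probability at least $\exp(-C/\sqrt\varepsilon)$ without using the colors. In particular, the constants of this section do not depend on $q$. The observer can delete further edges at random, so we may assume that $\varepsilon=bp-1$ is small.

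Put $s=\sqrt\varepsilon/2$ and $z=(1+s)/(1+\varepsilon)$. Let $K=2^J$ be the smallest power of two with $sK\ge2b$, and let $L=\sum_{j<J}4^j$. Then $sK\le4b$ and $1\le\varepsilon K^2\le C$.

**Definition 4.1.** A *pattern* in a rooted tree is a family of vertices $x_w$, indexed by the binary words of length at most $J$. The vertex $x_\emptyset$ is the root. For $|w|<J$, the vertices $x_{w0}$ and $x_{w1}$ are distinct descendants of $x_w$ at distance $4^{|w|}$. The $K$ vertices with $|w|=J$ are the *ends* of the pattern.

The ends lie in generation $L$. For a vertex $y\ne x_\emptyset$, let $k_y$ be the number of ends at or below $y$. These numbers sum to $K$ in each of the generations $1,\dots,L$. They are at most $K2^{-j}$ in the $4^j$ generations below the vertices $x_w$ with $|w|=j$. Hence
$$\sum_yk_y=KL,\qquad\sum_yk_y^2\le K^3.\tag{8}$$

**Definition 4.2.** For a vertex $x$ of a finite rooted tree, let $U(x)=\sum_yz^{\operatorname{dist}(x,y)}$, where $y$ ranges over $x$ and its descendants. Given $c_0,r>0$, put $t_\pm=(b-1)^{-1}\log N\pm r$. The tree is *old* if it contains a pattern with
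$$\prod_{x\text{ an end}}U(x)\ \ge\ \Theta:=\Big(\frac{c_0}{s\varepsilon}\,e^{s(t_--L)}\Big)^K.$$
Deleting a vertex $v$ from its component in the observed forest leaves trees rooted at the neighbors of $v$. We call $v$ a *candidate* if at least two of these trees are old.

For fixed $N$, the set of candidates increases as the forest grows in continuous time.

**Lemma 4.3.** *There are constants $c_0,C_1>0$ such that, for every fixed $r$ and all large $N$, the root is a candidate at time $t_-$ with probability at least $e^{-C_1K}$.*

**Lemma 4.4.** *With this $c_0$, the expected number of candidates at time $t_+$ is at most $e^{C(K+r)}$.*

*Proof of Theorem 2.2.* By (4) and Markov's inequality, the $N$-th vertex is born outside $[t_-,t_+]$ with probability at most $Ce^{-r}$. Choose $r$ as a constant multiple of $K$ so that this is at most $\frac14e^{-C_1K}$. By Lemma 4.4, there is $C_2$ such that the number of candidates at time $t_+$ exceeds $e^{C_2K}$ with probability at most $\frac14e^{-C_1K}$.

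So with probability at least $\frac12e^{-C_1K}$, the root is one of at most $e^{C_2K}$ candidates in $F_N$. A uniformly chosen candidate is therefore the root with probability at least $\frac12e^{-(C_1+C_2)K}$. Since $K\le C/\sqrt\varepsilon$, this proves the theorem and the lower bound in Corollary 2.4. ∎

### 4.1 Proving Lemma 4.3

We first study $U$ through an additive martingale of the kind introduced in [7]. Consider the open subtree below a non-root vertex $x$ born at time $0$. Let $U_t$ be the value of $U(x)$ at time $t$, and let $Y_t(z)=\sum_yz^{\operatorname{dist}(x,y)}$, summed over the open slots of this subtree. Then
$$\mathbb EY_t(z)=bpz\,e^{(bpz-1)t},\qquad bpz-1=s,\qquad bpz^2-1-2s\le-\varepsilon/4 .$$
So $W_t=e^{-st}Y_t(z)$ is a martingale with mean $1+s$, and
$$\mathbb EW_t^2\le C+C\int_0^te^{-2sv}\,\mathbb EY_v(z^2)\,dv\le C/\varepsilon .$$
Let $W$ be its limit. The process $U_t-\int_0^tY_v(z)\,dv$ is a martingale with variance $\int_0^t\mathbb EY_v(z^2)\,dv=o(e^{2st})$. It follows that
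$$\mathbb EU_t\le\frac2se^{st},\qquad se^{-st}U_t\to W\ \text{ in }L^2.\tag{9}$$
Since $W=0$ on extinction and $\zeta\asymp\varepsilon$, the Paley–Zygmund inequality gives
$$\mathbb P(W\ge c/\varepsilon\mid\text{survival})\ge c.\tag{10}$$

Now let $x_\emptyset$ be a child of the root. With probability $p\zeta\ge e^{-CK}$, the edge above it is open and its open subtree is infinite. Choose $x_{w0},x_{w1}$ recursively as the two leftmost backbone descendants of $x_w$ at distance $4^{|w|}$. By (5), all of them exist with conditional probability at least
$$\prod_{j<J}\big(c\,4^{j-J}\big)^{2^j}\ge e^{-CK}.$$
Given this pattern, the open subtrees below its ends are independent and conditioned to survive. By (10), all their limits $W$ are at least $c/\varepsilon$ with probability at least $c^K$.

The birth times $\tau_x$ of the ends are independent of these limits. By (8), their sum has mean $K(L+1)$ and variance at most $2K^3$. Thus $s\sum_x\tau_x\le sKL+CK$ with probability at least $\frac12$.

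On all these events, (9) shows that the subtree of $x_\emptyset$ is old at time $t_-$ if $c_0$ is small enough, up to an event whose probability vanishes as $N\to\infty$. The subtrees of two children of the root are independent, which proves the lemma. ∎

### 4.2 Proving Lemma 4.4

At most one neighbor of a candidate is its parent. So every candidate has a child whose open subtree is old, and it suffices to count such children.

In the open subtree below a non-root vertex, the expected number of ordered pairs of distinct vertices in generation $\ell$ is at most $\ell(1+\varepsilon)^{2\ell}$. For $\ell\le4^J$ this is at most $C/\varepsilon$. A pattern consists of $K-1$ such pairs. The expected number of open patterns with a given $x_\emptyset$ is therefore at most $(C/\varepsilon)^K$.

Fix a pattern with $x_\emptyset$ at depth $k$ in $\mathbb T$, and set $U(x)=0$ for unborn vertices. By (8), (9) and the inequality $(1+y)^{-1}\le e^{-y+y^2/2}$ for $y\ge0$, at time $t_+$ we have
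$$\mathbb E\prod_{x\text{ an end}}U(x)\le\Big(\frac2se^{st_+}\Big)^K(1+sK)^{-k}\prod_y(1+sk_y)^{-1}\le\Big(\frac Cse^{s(t_+-L)}\Big)^K(2b)^{-k}.$$
There are $db^{k-1}$ vertices at depth $k$. By Markov's inequality, the expected number of candidates is at most
$$\Theta^{-1}\Big(\frac C{s\varepsilon}e^{s(t_+-L)}\Big)^K\sum_{k\ge1}db^{k-1}(2b)^{-k}\le C^Ke^{2sKr}\le e^{C(K+r)}.\qquad∎$$

## 5 Proving Theorem 2.3

Since $\frac12-R^*\le\frac12$, it suffices to treat small $\varepsilon$. Put
$$n=\lfloor e^{\delta/\sqrt\varepsilon}\rfloor,\qquad u=\log n,$$
where $\delta>0$ is a small constant fixed in Section 5.3. The constants $c,C$ do not depend on $\delta$, and $\varepsilon$ is taken small in terms of $\delta$. We prove that
$$\limsup_{N\to\infty}\mathrm{TV}(F_N^+,F_N^-)\le Cn^{-c}.\tag{11}$$
Call a cluster *early* if it meets $T_n$, and let $m\le n$ be the number of early clusters. By Lemma 2.5, the other clusters have almost forgotten the root color. We will hide the early clusters among clusters that are born much later.

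**Definition 5.1 (Particles).** The *state* of the process is the formal sum of the following particles:

- one particle $e_\pm$ for each closed slot of color $\pm$;
- one particle $o_\pm$ for each open slot of color $\pm$ in a finite cluster;
- one particle for each infinite cluster with a born vertex, recording the whole colored cluster and its born part, up to isomorphism.

In continuous time the particles evolve independently, with laws that depend only on their types. In particular, the open subtree below a particle $o_\pm$ is a Galton–Watson tree conditioned to be finite. A newly born vertex *releases* a closed slot for each closed edge below it.

We run the discrete process until the tree has $n^4$ vertices, and start the continuous clock at that moment. Let $\Sigma_t$ be the state at time $t$ on this clock.

Two processes in the same state have equally many slots, and hence equally many vertices. Let their particles evolve identically. Their forests then differ only in finitely many finite clusters, so the difference is eventually constant. Lemma 3.1 gives, for every $t$,
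$$\limsup_{N\to\infty}\mathrm{TV}(F_N^+,F_N^-)\le\mathrm{TV}(\Sigma_t^+,\Sigma_t^-).\tag{12}$$

**Definition 5.2 (Shapes).** The *top* of a cluster is its vertex closest to the root, and its *sign* is the color of the top. Its *shape* is the cluster as a subtree of the ordered $b$-ary tree rooted at the top, with all colors multiplied by the sign.

We make one exception, for the root cluster of a shape exchangeable tree. Follow the leftmost ray of $\mathbb T$ to its first closed edge. We regard this edge as lying above the cluster, take its endpoint in the cluster as the top, and place the reversed path leftmost.

The shapes can be sampled independently as the clusters are born. They have a common law $\pi$, apart from the exception. In that case, if the reversed path has length $j$, the shape has law $\pi$ conditioned to contain the leftmost path of length $j$. Summing over $j$ with weights $(1-p)p^j$ shows that its density with respect to $\pi$ is
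$$(1-p)\,(1+\text{length of the leftmost path of the shape}).\tag{13}$$
We sample independent shapes $\mathsf c=(\mathsf c_1,\dots,\mathsf c_n)$ in advance and use the first $m$ for the early clusters. Later clusters receive fresh shapes.

**Definition 5.3 (Bulk).** Let $\mathcal H$ be the history of the non-early infinite clusters up to step $n^4$. It records their shapes, their signs and the steps at which their vertices are born, but not their positions in $\mathbb T$. Let $G$ consist of $\mathcal H$ and six integers, taken at step $n^4$:

- the number $m$;
- the number $w$ of closed edges whose parent endpoint in $\mathbb T$ is a born vertex of an early cluster;
- the numbers of particles $e_+$ and $e_-$;
- the numbers of particles $o_+$ and $o_-$ in non-early clusters.

The *bulk* $\Gamma_0$ consists of all closed slots and all particles of non-early clusters at this step. It is determined by $G$. We write $\Gamma_t$ for its progeny at time $t$.

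The conditional law of $G$ given $\mathcal F_n$ depends only on $X_n$ and $m$. Indeed, the slots of $T_n$ are interchangeable apart from their colors, and the edges of $T_n$ contribute $m-1$ to $w$. Moreover, $m$ is independent of the colored tree. Lemma 2.5 therefore gives
$$\mathrm{TV}(G^+,G^-)\le\kappa_n\le Cn^{-c}.\tag{14}$$

For the rest of this section, put $L=\lceil1/\varepsilon\rceil$ and $K=\lceil C_3u\rceil$. By (5), we can choose the constant $C_3\ge1$ so that $\mathbb P(V_{2L}>K)\le n^{-2}$.

**Definition 5.4 (Decoys and traces).** To *freeze* a cluster is to forbid the filling of the closed slots that it releases from then on. The cluster itself continues to grow. A *decoy* is a frozen cluster grown from a red closed slot present at time $t_0=77u$.

The *trace* of a cluster consists of its shape, its sign and the birth times of its backbone vertices in generation $2L$, if there are any. Let $\nu$ be the law of the trace of a decoy, and let $\nu_{\mathsf a}$ be its conditional law given that the shape is $\mathsf a$.

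An early cluster is *regular* if its backbone has at most $K$ vertices in generation $2L$, and its born part at time $0$ contains its top and has height at most $21u$.

The following three lemmas hold for either root color. The first separates a few clusters from the rest of the process. The second limits what the bulk reveals about the early shapes. The third says that a decoy can catch up with an early cluster.

**Lemma 5.5.**

(i) *Start the particle system from a random state. Mark some clusters, each either present or due to be started by one of the initial closed slots. Suppose that, except with probability $\eta$, there are at least $r$ further closed slots of each color. Suppose also that the marked clusters release at most $ke^{t/4}$ closed slots by time $t$ in expectation, for all $t$. Then freezing them changes the law of the state at any fixed time by at most $\eta+Ck/\sqrt r$ in total variation.*

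(ii) *If $\Gamma_0$ is a fixed state with at least $b$ closed slots of each color, then $\mathrm{TV}(\Gamma_t+e_+,\Gamma_t+e_-)\to0$ as $t\to\infty$. Moreover, for $j\ge1$, the probability that $\Gamma_t$ has fewer than $j$ closed slots of some color is at most $Cje^{-t}$.*

**Lemma 5.6.** *There is an event $\mathcal E$, determined by $\mathsf c$, $G$ and the process up to step $n^4$, with the following properties. It has probability at least $1-Cn^{-c}$, all early clusters are regular on it, and*
$$\mathbb P(\mathcal E,\ \mathsf c\in\cdot\mid G)\le n^{28}\,\pi^{\otimes n}(\cdot).$$

**Lemma 5.7.** *Fix the shape $\mathsf a$, the sign and the born part at time $0$ of a regular cluster. The law of its trace is the sum of a measure bounded by $n^5\nu_{\mathsf a}$ and a measure of mass at most $Cn^{-2}$.*

*Proof of Theorem 2.3.* We fix the root color and modify $\Sigma_t$ in three steps.

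*Step 1: freezing the early clusters.* Given the colored tree, each slot is closed independently with probability $1-p$. By (2), the bulk $\Gamma_0$ thus has at least $cn^4$ closed slots of each color, except with probability $C/n$.

The expected number of open slots of early clusters at step $n^4$ is at most $S_n\prod_{n\le j<n^4}(1+\varepsilon/S_j)\le Cn$. These clusters therefore release at most $Cnte^{\varepsilon t}\le Cne^{t/4}$ closed slots during $[0,t]$ in expectation. By Lemma 5.5(i), at a cost of $C/n$ we may replace $\Sigma_t$ by
$$\Gamma_t+\sum_{i\le m}\Phi_t^i-w_+e_+-w_-e_- .$$
Here $\Phi_t^i$ consists of the particles of the $i$-th cluster at time $t$, together with a closed slot for every closed edge below its born vertices. The numbers $w_\pm$ count the slots among these that were released before time $0$. Given $G$, the process $\Gamma$ is independent of the other terms.

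On $\mathcal E$ we have $w_++w_-=w-(d-b)$, the correction coming from the exception in Definition 5.2. By Lemma 5.5(ii), we may replace the last two terms by $-(w-d+b)e_+$. This costs at most $Cn^{-c}+o(1)$ as $t\to\infty$.

*Step 2: creating decoys.* Put $M=n^{36}$ and condition on $G$. By Lemma 5.5(ii), $\Gamma_{t_0}$ has at least $2n^{76}$ closed slots of each color, except with overall probability $C/n$. Turn $m(M-1)\le n^{37}$ of the red ones into decoys. By Lemma 5.5(i) with $r=n^{76}$ and $k=Cn^{37}$, this costs $C/n$.

Let $\Gamma'_t$ be the progeny of the other particles of $\Gamma_{t_0}$. On the exceptional event, put $\Gamma'_t=0$ and add the decoys regardless. Given $G$, the process $\Gamma'$, the individual decoys and the family of early clusters are independent.

*Step 3: hiding the early clusters.* We use the standard second moment argument for a planted sample. Given the shapes and the process up to step $n^4$, the traces of the early clusters are independent. Restrict to $\mathcal E$, keep the first measure of Lemma 5.7 for each cluster, and average conditionally on $G$.

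This gives a part of the conditional law of the $m$ traces with mass $1-\eta(G)$, where $\mathbb E\eta(G)\le Cn^{-c}$. By Lemma 5.6, it has a density $\varphi$ with respect to $\nu^{\otimes m}$. Its marginal density on each set $J\subseteq\{1,\dots,m\}$ satisfies
$$\varphi_J\le n^{28+5|J|}.$$

Arrange the traces of the decoys in $m$ rows of length $M-1$. Insert the $i$-th early trace at an independent uniform position in row $i$. With respect to $\nu^{\otimes mM}$, the retained part of the law of this array has density
$$\bar\varphi(y)=M^{-m}\sum_{j_1,\dots,j_m}\varphi(y_{1j_1},\dots,y_{mj_m}).$$
Its mean is $1-\eta(G)$. Two independent choices of $(j_1,\dots,j_m)$ agree exactly on $J$ with probability at most $M^{-|J|}$. In that case the product of the two corresponding terms has mean $\int\varphi_J^2\,d\nu^{\otimes J}$. Consequently,
$$\operatorname{Var}\bar\varphi\le\sum_{J\ne\emptyset}M^{-|J|}n^{28+5|J|}\le n^{28}\big((1+n^{-31})^n-1\big)\le2n^{-2}.$$
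Given $G$, the array is thus within $\eta(G)+2/n$ of an array of $mM$ independent decoy traces.

All but finitely many vertices of a cluster descend from its backbone in generation $2L$. As $t\to\infty$, the finitely many others are all born by time $t$ with probability tending to one. Up to this event, $\Phi_t$ is generated from the trace and fresh exponential variables by the same rule for early clusters and for decoys.

Altogether, as $t\to\infty$, the law of $\Sigma_t$ is within $Cn^{-c}+o(1)$ of the law of
$$\Gamma'_t+\sum_{mM\text{ independent decoys}}\Phi_t-(w-d+b)e_+ .$$
The conditional law of this sum given $G$ does not depend on the root color. So (14) gives $\limsup_t\mathrm{TV}(\Sigma_t^+,\Sigma_t^-)\le Cn^{-c}$. With (12), this proves (11) and the theorem. ∎

### 5.1 Proving Lemma 5.5

We may assume $r\ge b$. Let $R_t$ be the progeny of $r$ closed slots of each color. Fix a color, let $e$ be a closed slot of that color, and let $\xi$ be an independent copy of the sum of particles that replaces $e$ when it is filled. We claim that
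$$\mathrm{TV}(R_t+\xi,R_t+e)\le\beta(t):=\frac{Ce^{-t/2}}{\sqrt{r\min(t,1)}}.\tag{15}$$

Put $t'=0$ if $t\le2$, and $t'=t-1$ otherwise. Consider the particles $e$ of $R_{t'}$ that give rise to at most one birth during $(t',t]$, and let $I$ be their number. Condition on this set of particles and on the evolution of all the others.

At time $t$, a $\mathrm{Bin}(I,\psi)$ number of them have become independent copies of $\xi$, and the rest are unchanged. The conditioning does not bias $\xi$, because every outcome has exactly $b$ slots. We also have $\psi(1-\psi)\ge c\min(t,1)$. Adding $\xi$ instead of $e$ shifts this binomial variable by one.

For $t\le2$, the variable $I$ dominates $\mathrm{Bin}(r,c)$. For $t>2$, it dominates $\mathrm{Bin}(S(t-2),c)$, where $S$ counts the slots of $R$. By (4), in both cases
$$\mathbb E\frac1{I+1}\le\frac{Ce^{-t}}r.\tag{16}$$
Now (6) and Jensen's inequality give (15).

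For (ii), repeat the argument, allowing as the one birth only a red vertex whose slots are all closed. This shows that $R_t+e_+$ and $R_t+e_-$ are both within $\beta(t)$ of $R_t+be_+$. The second assertion of (ii) follows from (16) at time $t+1$ and Markov's inequality.

For (i), condition on an initial state with enough unmarked closed slots, and let $R$ be the progeny of $r$ of each color. Give each slot released by a marked cluster a Poisson clock of rate one. In system $j$, ignore the first $j$ rings of these clocks, and evolve normally from the next ring on. System $0$ is the original system. The frozen system is the limit as $j\to\infty$.

Systems $j$ and $j+1$ agree until the time $\tau$ of ring $j+1$, which is independent of $R$. At that time one of them replaces a particle $e$ by $\xi$ and the other does not. Afterwards both evolve normally. By (15), their states at any fixed time are within $\mathbb E\beta(\tau)$ in total variation, where $\beta(\infty)=0$. Summing over $j$ and averaging over the initial state gives at most
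$$\eta+\int_0^\infty ke^{t/4}\beta(t)\,dt\le\eta+\frac{Ck}{\sqrt r}.\qquad∎$$

### 5.2 Proving Lemma 5.6

We compare $\mathcal H$ with a history that does not depend on $\mathsf c$. For $n\le k<n^4$, let $Z_{k,\pm}$ be the numbers of closed slots of the two colors in $T_k$, and put
$$y_{k,\pm}=\frac{(1-q)Z_{k,\pm}+qZ_{k,\mp}}{S_k},\qquad\bar y=\frac{1-p}2 .$$
Given the colored tree, $Z_{k,\pm}$ has law $\mathrm{Bin}((S_k\pm X_k)/2,1-p)$. By (2) and Hoeffding's inequality,
$$\mathbb E\exp\big(ck(y_{k,\pm}-\bar y)^2\big)\le2.\tag{17}$$
Let $\hat y_{k,\pm}$ be the conditional expectation of $y_{k,\pm}$ given $\mathsf c$ and the history $\mathcal H$ up to step $k$. By Jensen's inequality it also satisfies (17). Under this conditioning, the next entry of $\mathcal H$ is one of the following.

- A given slot of a non-early infinite cluster is filled. This has probability $1/S_k$ for each such slot. Let $1-\omega_k$ be the total probability of these outcomes.
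- An infinite cluster of sign $\pm$ is born. This has probability $\zeta\hat y_{k,\pm}$, and the shape has law $\pi$ conditioned to be infinite.
- Nothing is recorded.

Define a law $Q$ on histories by replacing both $\hat y_{k,\pm}$ by $\min(\bar y,\omega_k)$. It does not involve $\mathsf c$. Let $\chi_k$ be the $\chi^2$-divergence of the true transition from that of $Q$. For $\zeta\le\frac14$,
$$\chi_k\le C\zeta\sum_\pm(\hat y_{k,\pm}-\bar y)^2.$$
If $\omega_k\ge\bar y$, this follows directly from the definition. If $\omega_k<\bar y$, use $\hat y_{k,+}+\hat y_{k,-}\le\omega_k$. It shows both that $\chi_k\le C\zeta$ and that the sum on the right is at least $\bar y^2/4$.

We have $\sum_{k<n^4}\zeta/k\le C\varepsilon u$, which tends to zero with $\varepsilon$. Convexity and (17) therefore give $\mathbb E\exp(\sum_k\chi_k)\le2$.

Let $\Lambda$ be the density of $\mathcal H$ given $\mathsf c$ with respect to $Q$. The $k$-th factor of $\Lambda$ has conditional mean $1+\chi_k$, so $\Lambda/\prod_k(1+\chi_k)$ has mean one. By the Cauchy–Schwarz inequality, $\mathbb E\sqrt\Lambda\le\sqrt2$. Hence $\mathbb P(\Lambda>n^2)\le\sqrt2/n$.

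The six integers in $G$ range over a set of at most $Cn^{24}$ values. Let $Q'$ be the product of $Q$ and the uniform law on that set, and let $\Pi$ be the law of $\mathsf c$. On $\{\Lambda\le n^2\}$, the joint law of $(\mathsf c,G)$ is at most $Cn^{26}\,\Pi\otimes Q'$. The density of $G$ with respect to $Q'$, evaluated at $G$, is less than $1/n$ with probability at most $1/n$. After removing this event too, the conditional law of $\mathsf c$ given $G$ is at most $Cn^{27}\Pi$.

For shape exchangeable trees, we also remove the event that the density (13) exceeds $u$. It has probability at most $Cn^{-c}$. In both models we obtain the bound $n^{28}\pi^{\otimes n}$.

It remains to remove the event that some early cluster is not regular. By the choice of $K$, the backbone condition fails with probability at most $Cn^{-c}$. Next, summing over the slots $v$ of $T_{n^4}$,
$$\mathbb E\sum_v2^{\operatorname{depth}(v)}=2d\prod_{k<n^4}\Big(1+\frac{2b-1}{S_k}\Big)\le Cn^{12}.$$
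So $T_{n^4}$ has height at most $20u$, except with probability $C/n$.

Finally, consider the exceptional top of Definition 5.2. Its depth exceeds $u$ with probability at most $p^u$. It is unborn only if the leftmost ray is open down to and including its current slot. At step $n^4$ this has probability $p\prod_{k<n^4}(1-(1-p)/S_k)\le Cn^{-c}$. Outside these events all early clusters are regular. ∎

### 5.3 Proving Lemma 5.7

A decoy has the prescribed sign with probability at least $q$, independently of its shape and birth times. It therefore suffices to treat the birth times with the factor $n^4$ in place of $n^5$. We may assume that $\mathsf a$ is infinite.

Let $A$ be the given born part. Use the same exponential variables $(E_v)_{v\in\mathsf a}$ for the given cluster and for a decoy. A backbone vertex $x$ in generation $2L$ is then born later in the decoy, by the delay
$$s_x=t_0+\sum_{v\in A,\ v\text{ an ancestor of }x}E_v .$$
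There are at most $K$ such sums, each with at most $21u+1$ terms. So all $s_x$ are at most $Cu$, except with probability $Cn^{-2}$. We condition on values $(E_v)_{v\in A}$ for which this holds. Since $21u\le L$, the delay $s_x$ depends only on the ancestor of $x$ in generation $L$.

Put $\ell=\lfloor L/(2K)\rfloor$, so that $\ell\ge c/(\varepsilon u)\ge cu/\delta^2$. Below generation $L$, take $2K$ consecutive blocks of $\ell$ generations each. The generation size of the backbone is nondecreasing and at most $K$, so it is constant on at least $K$ blocks. Choose $K$ of these.

In each chosen block the backbone consists of at most $K$ disjoint paths with $\ell$ vertices each. Index all these paths by $j$. There are at most $K^2$ of them. The sums $g_j$ of the $E_v$ along them are independent $\mathrm{Gamma}(\ell)$ variables. Put $h_j=s_x/K\le C$, where $x$ is any backbone vertex in generation $2L$ whose ancestral line contains path $j$.

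Every such ancestral line contains exactly $K$ of the paths. The birth times in the given cluster therefore arise from the formula for those in the decoy by replacing each $g_j$ with $g_j-h_j$. It remains to compare the laws of the vectors $g-h$ and $g$.

Let $\mathcal D$ be the event that $g_j\ge\ell/2$ for all $j$. On $\mathcal D$, the ratio of the two densities at the point $g-h$ is
$$\Lambda'=\prod_j\Big(1-\frac{h_j}{g_j}\Big)^{-(\ell-1)}e^{-h_j}\le\exp\Big(\sum_j\Big(H_j+\frac{4h_j^2}\ell\Big)\Big),\qquad H_j=h_j\min\Big(\frac{\ell-1}{g_j}-1,\,1\Big).$$
The variable $(\ell-1)/g_j$ has mean $1$ and variance $1/(\ell-2)$. Thus $|H_j|\le C$, $\mathbb EH_j\le0$ and $\mathbb EH_j^2\le C/\ell$, which give $\mathbb Ee^{H_j}\le1+C/\ell$. By independence,
$$\mathbb E[\Lambda';\mathcal D]\le e^{CK^2/\ell}\le e^{C\delta^2u}.$$
We also have $\mathbb P(\mathcal D^c)\le K^2e^{-c\ell}\le K^2e^{-cu/\delta^2}$.

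Now fix $\delta$ so small that these two bounds are at most $n$ and $n^{-2}$, respectively. The event $\mathcal D\cap\{\Lambda'\le n^4\}$ then has probability at least $1-2n^{-2}$. Restricted to this event, the law of $g-h$ is at most $n^4$ times the law of $g$. Averaging over the remaining exponential variables proves the lemma. ∎
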